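# Linear Negation Cannot Differentiate Itself Cheaply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation can be expressed as a compositional transformation from the simply typed λ-calculus into an extension with linear negation, where one rewriting rule, linear factoring, makes gradients cheap. We ask whether the extended calculus has cheap gradients in its turn, and prove that it does not. There are programs with $n$ inputs that run in $O(n)$ steps and whose gradient takes $\Omega(n^2)$ steps, for every compositional transformation and every reduction strategy. The same bound holds for Hessian–vector products of plain computational graphs, when the vector is not supplied with the inputs. Both bounds are tight. Allowing factoring for linear functions that take backpropagators as arguments removes the obstacle: the resulting calculus is closed under differentiation, with constant overhead.

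## 1 Introduction

Reverse-mode automatic differentiation (AD) computes a gradient within a constant multiple of the cost of the function. For arithmetic circuits this principle can be iterated, because the gradient of a circuit is again a circuit [Baur and Strassen 1983]. Iteration matters in practice: any program that uses a gradient internally, such as an optimizer whose parameters are being tuned, may itself have to be differentiated.

Brunel, Mazza and Pagani [2020], henceforth BMP, extended the principle to higher-order programs. Their transformation pairs every real number with a *backpropagator*, a linear function of type $\mathsf R^{\perp_d}=\mathsf R\multimap\mathsf R^d$. Its efficiency comes from the *linear factoring* rule
$$x\,t+x\,u\;\to\;x\,(t+u).$$
The source of the transformation is the simply typed λ-calculus $\Lambda$, but its target is a larger calculus $\Lambda_\perp$, so it cannot be applied to its own output. We ask whether this is an accident of presentation:

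> *Is there a compositional transformation from $\Lambda_\perp$ to itself that computes gradients with constant overhead?*

We prove three results.

1. **There is none** (Corollary 6). Some programs of $\Lambda_\perp$ with $n$ inputs run in $O(n)$ steps, while their gradient needs $\Omega(n^2)$ arithmetic steps. The transformation may depend on $n$ and use any types. The reduction may follow any strategy, including reduction under abstractions, and all its non-arithmetic steps are free.
2. **The obstacle appears at the second derivative** (Corollary 7). Backpropagation accepts its cotangent after the program has run. No compositional transformation into $\Lambda_\perp$ does the same for the vector in a Hessian–vector product with overhead $o(n)$, even on first-order graphs.
3. **Factoring at higher linear types closes the calculus** (Theorem 9). One further layer of linear functions suffices for Hessian–vector products.

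The lower bound is the main contribution. It assumes $d\ge2$ in the negations, and its other hypotheses are discussed in Sect. 7.

*Related work.* BMP explicitly leave derivatives of derivatives aside. Pearlmutter and Siskind [2008] have a reverse-mode operator that applies to its own output, in an untyped language with reflection. Wang et al. [2019] nest reverse mode using delimited control and state. Radul et al. [2023] give a first-order linearly typed language closed under linearization and transposition. Huot, Staton and Vákár [2022] treat higher derivatives of higher-order programs in forward mode. Krawiec et al. [2022] and Smeding and Vákár [2025] turn linear factoring, or its equivalent, into efficient implementations. These works give constructions, and we know of no earlier lower bound for a calculus with linear factoring.

The idea behind Theorem 9, differentiating a backpropagator by overloading its scalars, is familiar from libraries such as Kmett's `ad`. What we add there is a rewriting formulation and a cost bound.

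Lower bounds separating language features go back at least to Pippenger [1997]; see also Hillerström, Lindley and Longley [2020]. Those results concern a fixed evaluation order. Our proof starts from the well-known fact that pure programs cannot observe sharing (see Selsam, Hudon and de Moura [2020]). The difficulty is that factoring does exploit sharing. We control it with labelled terms, in the spirit of Lévy [1978], and finish with a rank argument on partial derivatives, in the spirit of Nisan and Wigderson [1997].

*Contents of the paper.* Sect. 2 recalls how second derivatives are computed, and Sect. 3 explains the proof informally. Sect. 4 defines the calculi. Sect. 5 contains the results and their proofs. Sect. 6 applies the positive result to the hard example, and Sect. 7 concludes.

## 2 A Short Course in Second Derivatives

Let $G$ be a computational graph with $n$ inputs, and let $H_G(\mathbf r)$ be its Hessian at $\mathbf r$. The product $H_G(\mathbf r)\,w$ is the gradient of $\langle w,\nabla G\rangle$. There are two standard ways to obtain it [Christianson 1992; Pearlmutter 1994].

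If $w$ is known at the start, one attaches $w_i$ to the $i$-th input, computes $\langle w,\nabla G\rangle$ in forward mode, and backpropagates through that computation. Linear negation suffices for this.

Otherwise one computes $\nabla G$ by backpropagation and then backpropagates through the backward pass. This is what a compositional transformation faces when a program calls a backpropagator and goes on computing with the result: the vector $w$ is the cotangent of that result, and is only known later.

The two backward passes travel in opposite directions. In the first, every node collects a sum from its users, which is what factoring does. In the second, every node must compute one number from $w$ and hand it to all its users. The question is whether factoring can imitate this.

## 3 Our Approach to the Lower Bound

Consider the chain of backpropagators
$$z_0=\lambda a.\langle\theta_1\cdot a,\dots,\theta_n\cdot a\rangle,\qquad z_\ell=\lambda a.\;z_{\ell-1}\,a+z_{\ell-1}(x_\ell\cdot a)\quad(1\le\ell\le n).$$
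With factoring, the number $\langle w,z_n\,1\rangle$ is computed in $O(n)$ steps.

Its *unfolding* is a binary tree with $2^n$ leaves, and we may give each leaf $\pi$ its own vector $\theta_\pi$. A compositional transformation must be correct on this tree too. We will show that a short reduction of the transformed chain determines a short computation for the transformed tree, in which each arithmetic step acts on many copies of a node at once.

Factoring lets such a computation send numbers down to many copies and add up the answers. The derivative in $x_\ell$, however, involves the products $\langle w,\theta_\pi\rangle$, so $w$ must meet $\theta$ somewhere. Cut the tree at half its height. Sending one linear form in $w$ across the upper half, to all positions of the cut, takes about $n$ steps. Each direction of $w$ that is not sent down must be handled above the cut, once for each input below it, which again takes about $n$ steps. There are $n$ directions.

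## 4 The Two Calculi

*Terms and types.* Fix a set of symbols for smooth real functions, of arity at most $\kappa$, containing multiplication and closed under partial derivatives. Types, vector types and terms are
$$A,B::=\mathsf R\mid A\times B\mid A\to B\mid V\multimap W,\qquad V,W::=\mathsf R\mid V\times W\mid V\multimap W,$$
$$t,u::=x\mid\underline r\mid 0\mid\lambda x.t\mid tu\mid\langle t,u\rangle\mid t[x:=u]\mid t[\langle x,y\rangle:=u]\mid t+u\mid f(t_1,\dots,t_k).$$
The literal $0$ and the sum exist at vector types. Explicit substitutions are also called *definitions*. Values $v$ are variables, numerals, $0$, abstractions and pairs of values.

Typing is simple typing, except that $\lambda a.p$ has type $V\multimap W$ only when $p$ is linear in $\{a\}$. The terms *linear in a set $\Delta$* of variables are
$$\begin{aligned}p,q::={}&a\mid0\mid p+q\mid\langle p,q\rangle\mid p\cdot t\mid t\cdot p\mid t\,p\mid p[b:=q]\mid p[x:=t]\mid p[\langle x,y\rangle:=t]\\ \mid{}&p\,t\mid\lambda b.p\mid p[\langle b,b'\rangle:=q].\end{aligned}$$
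Here $a\in\Delta$, the terms $t$ have no free variable in $\Delta$, and the head of $t\,p$ has a linear function type. Variables defined by $q$ join $\Delta$ in their scope.

We call this calculus $\Lambda_\multimap$. Its fragment $\Lambda_\perp$ is obtained by three restrictions:

- the only linear function types are $\mathsf R\multimap\mathsf R^d$ with $d\ge2$;
- sums and $0$ exist only at the types $\mathsf R^d$, $d\geq 1$;
- only the first line of the linear grammar is used, with $b:\mathsf R$.

A *graph* is a term built from real variables, numerals, $0$, sums, function symbols and definitions, possibly returning a tuple.

*Rewriting rules.* The following steps apply in any context, subject to typing:
$$\begin{gathered}(\lambda x.t)u\to t[x:=u],\qquad t[\langle x,y\rangle:=\langle u,u'\rangle]\to t[x:=u][y:=u'],\\ C\{x\}[x:=v]\to C\{v\}[x:=v],\qquad t[x:=v]\to t\quad(x\notin\mathrm{fv}(t)),\\ t\to\lambda y.ty,\qquad t[x:=\langle u,u'\rangle]\to t[x:=\langle y,y'\rangle][\langle y,y'\rangle:=\langle u,u'\rangle],\\ \langle t,t'\rangle+\langle u,u'\rangle\to\langle t+u,t'+u'\rangle,\qquad(\lambda a.t)+(\lambda a.u)\to\lambda a.(t+u),\\ t+0\to t,\qquad0\to\langle0,0\rangle,\qquad0\to\lambda a.0,\\ x\,t+x\,u\to x(t+u)\quad(x:V\multimap W).\end{gathered}$$
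A subterm $t$ that is not under an abstraction may also be *named*: $t\to z[z:=t]$.

An *arithmetic step* replaces a sum or function symbol applied to numerals, or to $0$, by its value. Products with the literal $0$, and $0+0$, evaluate to that literal.

Two kinds of *moves* are free of charge. Sums may be reassociated and commuted. A definition may float outwards, respecting scope and without crossing an abstraction.

Every reduction rule of BMP is a composite of these steps and moves. We have made linear typing slightly more liberal than theirs, which only strengthens the lower bound.

*Denotational semantics.* Types denote sets, with $V\multimap W$ denoting the linear maps. Steps and moves preserve typing and denotation, by the usual arguments.

*Compositional transformations.* A transformation $E$ is *compositional* if
$$E(x)=x,\qquad E(t[x:=u])=E(t)[x:=E(u)],$$
and every other construct is translated by a fixed term with holes for the translated subterms, introducing no new free variables. In particular, $E(\underline r)$ is a fixed term with $\underline r$ plugged in. These fixed terms may depend on the types and on the number of inputs.

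A *wrapper* is a context that closes $E(t)$, supplies the inputs and extracts the answer. We require the inputs to be bound by definitions whose free variables are, recursively, bound by definitions too. We call all of these the *seeds*. The transformation and wrapper of BMP have this form.

## 5 The Cost of Second Derivatives

Sects. 5.1–5.3 work in $\Lambda_\perp$ and prove the lower bounds. Sect. 5.4 works in $\Lambda_\multimap$.

### 5.1 Ladders

Fix an even $n$, and put $h=n/2$. A *ladder* is a closed term, of some type $\mathsf R^d$, obtained by placing one or more copies of
$$Z=z_n[z_n:=t_n]\cdots[z_1:=t_1][z_0:=t_0]$$
in a context, subject to three conditions.

- Every occurrence of $z_{\ell-1}$ lies in $t_\ell$ and is marked $0$ or $1$.
- Some numerals of $t_0$ are marked by $\theta_1,\dots,\theta_n$, and some numerals of the context by $w_1,\dots,w_n$.
- The free variables of $Z$ are bound by seeds, which contain no marked numeral and no copy of $Z$.

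A *position of level $j$* is a binary word $\pi=\pi_n\cdots\pi_{j+1}$. The empty word is the only position of level $n$. The positions *below* $\pi$ are its extensions.

The *unfolding* of a ladder replaces $Z$ by a tree of definitions. For each position $\pi$ of level $\ell$ it has a definition $z_\pi:=t_\ell$, in which an occurrence marked $b$ refers to $z_{\pi b}$. At level $0$, the numeral marked $\theta_k$ is replaced by a parameter $\theta_{\pi,k}$. The numerals marked $w_k$ also become parameters.

The ladder is *hard* if, for each $\ell\le h$ and all parameter values, the $\ell$-th component of the denotation of its unfolding is
$$Y_\ell(\theta,w)=\sum_{\pi\text{ of level }0,\ \pi_\ell=1}\langle w,\theta_\pi\rangle.\tag{1}$$

### 5.2 Labelled reduction

*Families.* A *sort* is a pair $(j,i)$ with $n\ge j\ge i\ge0$. We call $j$ its *ceiling* and $i$ its *level*. A *family* of this sort assigns a value to every position of level $i$.

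If $j=i$, the sort is *local*, and the values may have any type. If $j>i$, the family is a *flow*, and its values are real. A flow represents arguments travelling from a caller of level $j$ to the copies of a callee of level $i$.

There are three operations on a family $c$ of sort $(j,i)$.

- The **shift** $c^\rho$ has ceiling $j'=j+|\rho|$. If $c$ is local, so is $c^\rho$, and $c^\rho(\pi)=c(\pi\rho)$. If $c$ is a flow, then $c^\rho$ has level $i$. It agrees with $c$ at the positions $\pi\rho\sigma$ with $\pi$ of level $j'$, and vanishes elsewhere.
- The **descent** $\downarrow_\rho c$ has sort $(j,i-|\rho|)$. Its value is $c(\pi)$ at $\pi\rho$, and zero elsewhere. Descents along the empty word are omitted.
- The **total** $\Sigma c$ is local of level $j$, and $(\Sigma c)(\pi)=\sum_\sigma c(\pi\sigma)$.

Descents and totals are used at type $\mathsf R$ only, and are called *coercions*.

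*Labelled terms.* A labelled term is a term with coercions inserted and a sort assigned to each subterm and variable. A numeral now holds a family of smooth functions of $(\theta,w)$. We require that:

1. An occurrence of a variable has the form $x^\rho$, with the sort of the shifted family.
2. In an abstraction, ordinary application, pair or function symbol other than multiplication, the term, its immediate subterms and any bound variable have the same local sort.
3. The operands of a sum have its sort. A product of sort $(j,i)$ has one factor of that sort and one local factor of level $i$.
4. In an application $t\,u$ with $t$ of negation type, $t$ is local of some level $i$ and $u$ has a sort $(j,i)$. The result is local of level $j$.
5. Defined variables have the sort of their definition. In $t[x:=u]$, and likewise for pairs, the whole has the sort of $t$, and the ceiling of $u$ is at most that of $t$.
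6. The body of a linear abstraction of level $i$ is generated by
$$s::=0\mid s+s\mid\langle s,s\rangle\mid t\,p\mid\Sigma p\mid s[\cdots],\qquad p::=a\mid0\mid p+p\mid p\cdot t\mid t\cdot p\mid{\downarrow_\rho}p\mid p[\cdots].$$
Every displayed $s$ and $p$ has ceiling $i$, and each $t$ is local and contains no free linear variable. A definition $[\cdots]$ either binds a linear variable to some $p$, or is non-linear.

The hypothesis $d\ge2$ is used here. An application of a negation never has type $\mathsf R$, so it never carries a coercion and never occurs as a $p$.

An environment assigns a family to each variable, and a labelled term then denotes a family. All constructs act position by position, except for shifts, coercions and the application in (4), which denotes
$$\pi\mapsto\sum_\sigma t(\pi\sigma)\bigl(u(\pi\sigma)\bigr).\tag{2}$$
At $\pi$, the term $\lambda x.t$ maps $e$ to the value of $t$ at $\pi$ when $x$ is the constant family $e$.

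Ceilings never increase when passing to a subterm. By induction, the value of a term of ceiling $j$ at $\pi$ depends only on the entries of the environment below the level-$j$ prefix of $\pi$. We call this property *locality*.

**Lemma 1 (Shifting).** *For every labelled term $v$ and every word $\rho$ for which the shift is defined, there is a labelled term $v^\rho$ that has the same erasure and denotes the shift of the denotation of $v$.*

*Proof.* Let $j$ be the ceiling of $v$. Raise every subterm and bound variable of ceiling $j$ to ceiling $j+|\rho|$, keeping the local ones local. Among the subterms of ceiling $j$:

- replace a numeral $c$ by $c^\rho$;
- replace $x^\sigma$ by $x^{\rho\sigma}$, unless $x$ is one of the bound variables just raised;
- replace $\downarrow_\sigma$ by $\downarrow_{\rho\sigma}$ when its argument is local.

Subterms of lower ceiling are unchanged, and (1)–(6) are preserved.

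The claim follows by induction, with the raised variables holding shifted families. Indeed $(c^\sigma)^\rho=c^{\rho\sigma}$, and shifting commutes with totals and with pointwise operations on local families. For local $c$ we have $(\downarrow_\sigma c)^\rho={\downarrow_{\rho\sigma}}(c^\rho)$. On flows, shifting only sets some entries to zero. It therefore commutes with sums, descents, multiplication by a local family, and application of a family of linear maps. ∎

**Lemma 2 (Lifting).** *If the erasure of a labelled term $M$ takes a step or a move to $N$, then $N$ is the erasure of a labelled term with the sort and denotation of $M$. Its numerals come from those of $M$ by shifts and coercions, apart from the result of an arithmetic step.*

*Proof.* Coercions commute with sums and definitions. Push them through these, and evaluate them on the numerals involved in the step, so that the redex is visible.

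The moves, garbage collection, naming, the η-rules and the rules for pairs and $0$ are then copied unchanged. Floating outwards respects (5), since ceilings can only increase outwards. An arithmetic step is performed pointwise. A substitution step replaces $x^\rho$ by $v^\rho$, using Lemma 1. Two cases remain.

*Factoring.* The redex is $x^\rho u+x^{\rho'}u'$, local of some level $j$. If $x$ has level $i$, then $\downarrow_\rho u$ and $\downarrow_{\rho'}u'$ both have sort $(j,i)$. Formula (2) and the linearity of the entries of $x$ give
$$x^\rho u+x^{\rho'}u'=x\,({\downarrow_\rho}u+{\downarrow_{\rho'}}u').$$

*The β-rule.* If the argument is local, the step is copied, and is sound by locality. Otherwise the redex is $(\lambda a.s)u$, with $\lambda a.s$ of level $i$ and $u$ of sort $(j,i)$, where $j>i$. Parse $s$ by (6). Form $s'$ by giving ceiling $j$ to every displayed $p$ and every linear variable, without changing their levels, and making every displayed $s$ local of level $j$. The subterms $t$ and the non-linear definitions are unchanged.

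The denotation of each $p$ is unchanged. Induction on $s$ therefore gives $s'(\pi)=\sum_\sigma s(\pi\sigma)$. By (2) and locality, $s'[a:=u]$ denotes the redex. If the redex lies in a linear position, the new term again fits (6). ∎

We label a ladder as follows. The term $t_\ell$ is local of level $\ell$, the seeds are local of level $0$, and everything else is local of level $n$. An occurrence of $z_{\ell-1}$ marked $b$ becomes $z_{\ell-1}^b$. Occurrences of seed variables are shifted by a word of zeros, and trivial totals are inserted as (6) requires.

The numeral marked $\theta_k$ holds $\pi\mapsto\theta_{\pi,k}$, the numeral marked $w_k$ holds $w_k$, and the others hold constant families. By induction on $\ell$, the entry of $z_\ell$ at $\pi$ is the denotation of $z_\pi$. So this labelled term denotes the unfolding.

Now lift a reduction of a hard ladder to a tuple of numerals, and suppose that it has $T$ arithmetic steps. We obtain a circuit with $T$ *gates* that computes $Y_1,\dots,Y_h$. Each operand of a gate, and each output, comes from an initial numeral or an earlier gate by shifts and coercions. By induction on the circuit:

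> $(\star)$ For a gate or operand of ceiling $j$, the entry at $\pi$ depends only on the parameters $\theta_{\pi'}$ below the level-$j$ prefix of $\pi$. It depends on $w$ only if $j=n$.

### 5.3 The quadratic bound

All derivatives in this subsection are taken at $\theta=0$, $w=0$.

A *top flow* is a flow of ceiling $n$. It is *high* if its level is at least $h$, and *low* otherwise. A gate that is a top flow has two operands. It is either a sum of top flows, or the product of a top flow and a local family, and that local family is independent of $w$ by $(\star)$.

For a position $\gamma$ of level $h$, let $\mathcal W_\gamma\subseteq\mathbb R^n$ be the span of the $w$-gradients of all entries below $\gamma$ of all low operands.

**Lemma 3 (Few directions cross the cut).** *Suppose that $L=\lfloor h-\log_2(2T)\rfloor\ge1$. Then $\dim\mathcal W_\gamma\le T/L$ for some $\gamma$.*

*Proof.* Consider an operand that is a top flow, and the last operation other than a descent used to form it. There are three possibilities:

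- it descends from a gate that is a top flow;
- it descends from a local family of level $n$, in which case we call it an *entrance*;
- it descends from a shifted flow of lower ceiling, and so is independent of $w$.

A *route* is a path in the circuit that starts with an entrance, passes through $m\ge0$ high gates, and ends with an operand of a low gate. Each operand after the entrance must descend from the preceding gate. The descents of a route spell a word of length greater than $h$, whose first $h$ letters are its *destination*.

There are at most $2T$ choices for the last operand of a route, and at most two choices at each gate going backwards. So there are fewer than $2T\cdot2^L\le2^h$ routes with fewer than $L$ gates. Choose $\gamma$ that is not the destination of any of them.

Say that an operand *agrees* with $\gamma$ if the letters of its descents at levels above $h$ are the corresponding letters of $\gamma$. For a high gate $g$, let $u(g)$ be the $w$-gradient of its entry at the prefix of $\gamma$. Then $u(g)$ is a linear combination of the vectors $u(g')$ of the gates that feed $g$ through agreeing operands, plus the contributions of agreeing entrances. Likewise, by induction on the low gates, $\mathcal W_\gamma$ is contained in the span of the vectors $u(g')$ of the high gates that feed a low gate through an agreeing operand. No agreeing entrance feeds a low gate, because $L\ge1$.

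Define the *distance* of a high gate as the least number of gates on an agreeing path from an entrance to it, itself included. Gates of infinite distance have $u(g)=0$. By the choice of $\gamma$, each $g'$ that feeds a low gate through an agreeing operand has distance at least $L$.

For some $k\le L$, at most $T/L$ gates have distance exactly $k$. A gate of distance greater than $k$ has no agreeing entrance, and its agreeing predecessors have distance at least $k$. By induction in circuit order, the vectors of the gates at distance $k$ span those of all gates at greater distance. Their span therefore contains $\mathcal W_\gamma$. ∎

**Lemma 4 (The other directions are expensive).** *For every $\gamma$ of level $h$, we have $h\,(n-\dim\mathcal W_\gamma)\le\kappa T$.*

*Proof.* Form a matrix $M$ as follows. Its rows are pairs $(\ell,\xi)$, with $\ell\le h$ and $\xi$ in a basis of $\mathcal W_\gamma^\perp$. Its columns are pairs $(\sigma,k)$, with $\sigma=\sigma_h\cdots\sigma_1$ and $k\le n$. Its entries are
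$$\partial_\xi\,\partial_{\theta_{\gamma\sigma,k}}Y_\ell=\sigma_\ell\,\xi_k,$$
where $\partial_\xi$ differentiates $w$ in direction $\xi$, and the equality is (1). The functions $\sigma\mapsto\sigma_\ell$ are linearly independent. So $M$ is a Kronecker product of rank $h\,(n-\dim\mathcal W_\gamma)$.

Now regard every entry of every gate as a node of an ordinary arithmetic circuit. Shifts and coercions are linear. By the second-order chain rule, $M$ is a sum over these nodes, in which a node $f(c_1,\dots,c_m)$ contributes
$$\sum_{a=1}^m\bigl(\mu_\ell\;\partial_\xi c_a\bigr)\Bigl(\sum_{b=1}^m(\partial_a\partial_bf)\;\partial_{\theta_{\gamma\sigma,k}}c_b\Bigr).\tag{3}$$
Here $\mu_\ell$ is the derivative of $Y_\ell$ with respect to that node. For each $a$, the first factor depends only on the row and the second only on the column. We bound the contribution of each gate.

- Sums contribute nothing. By $(\star)$, neither do gates of ceiling below $n$.
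- A local gate of level $n$ has one entry, and contributes rank at most $\kappa$.
- The remaining gates are products of a top flow $p$ and a local family $q$. At position $\pi$, expression (3) is $\mu_\ell\,\partial_\xi p(\pi)\,\partial_{\theta_{\gamma\sigma,k}}q(\pi)$. By $(\star)$, it vanishes unless $\pi$ is a prefix or an extension of $\gamma$. If the gate is high, there is only one such $\pi$, giving rank at most one. If it is low, then $\pi$ is below $\gamma$, and $\partial_\xi p(\pi)=0$ because $\xi\perp\mathcal W_\gamma$.

Hence $\operatorname{rank}M\le\kappa T$. ∎

**Theorem 5.** *Let $n\ge64$ be even. Every reduction in $\Lambda_\perp$ from a hard ladder to a tuple of numerals has at least $n^2/(2\kappa+4)$ arithmetic steps.*

*Proof.* Lemma 4 excludes $T=0$, and we may assume that $T\le n^2$. Then $L\ge n/2-2\log_2n-2\ge n/4$. Lemmas 3 and 4 give
$$\frac n2\Bigl(n-\frac{4T}n\Bigr)\le\kappa T,$$
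which is the claim. ∎

Say that $E$ *computes gradients* if, for every $n$ and $\mathbf r\in\mathbb R^n$, one wrapper turns $E(t)$ into a term denoting $\nabla\llbracket t\rrbracket(\mathbf r)$, for all $t:\mathsf R$ with real inputs $x_1,\dots,x_n$.

**Corollary 6 (No cheap gradients for $\Lambda_\perp$).** *There are terms $P_n$ of $\Lambda_\perp$, with $n$ inputs and size $O(n)$, that reduce to graphs of size $O(n)$ in $O(n)$ steps and have the following property. For every compositional $E:\Lambda_\perp\to\Lambda_\perp$ that computes gradients, every evaluation of the wrapped term $E(P_n)$ at $(1,\dots,1)$ takes $\Omega(n^2)$ arithmetic steps, for even $n$.*

*Proof.* Use the closed terms
$$\begin{gathered}\mathit{vec}=\lambda c_1\dots c_n.\lambda a.\langle c_1\cdot a,\dots,c_n\cdot a\rangle,\qquad\mathit{mix}=\lambda x\,f\,g.\lambda a.\;f\,a+g(x\cdot a),\\ \mathit{run}=\lambda f\,w_1\dots w_n.\;\Bigl(\sum_kw_k\cdot y_k\Bigr)[\langle y_1,\dots,y_n\rangle:=f\,\underline1].\end{gathered}$$
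Let $P_n=\mathit{run}\;Z\;\underline{w_1}\cdots\underline{w_n}$, where $Z$ has
$$t_0=\mathit{vec}\;\underline{\theta_1}\cdots\underline{\theta_n},\qquad t_\ell=\mathit{mix}\;x_\ell\,z_{\ell-1}\,z_{\ell-1}$$
and the numerals are arbitrary. With one factoring, $t_\ell$ reduces to $\lambda a.z_{\ell-1}(a+x_\ell\cdot a)$ in $O(1)$ steps. Unfolding the resulting chain of calls gives a graph in $O(n)$ steps.

Mark the two occurrences of $z_{\ell-1}$ by $0$ and $1$. By compositionality, the wrapped term $E(P_n)$ is a ladder. Its unfolding is the wrapped translation of a tree-shaped program that denotes
$$\sum_\pi\langle w,\theta_\pi\rangle\prod_{\ell:\,\pi_\ell=1}x_\ell.$$
The derivative of this function in $x_\ell$ at $(1,\dots,1)$ is $Y_\ell$. So the ladder is hard, and Theorem 5 applies. ∎

A compositional transformation of graphs computes *staged Hessian–vector products* if one wrapper turns $E(G)$ into a term denoting $H_G(\mathbf r)\,w$, for all graphs $G$ on the given inputs. Here $\mathbf r$ and $w$ are plugged into the wrapper as numerals, and $w$ does not occur in the seeds.

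**Corollary 7.** *Every compositional transformation into $\Lambda_\perp$ that computes staged Hessian–vector products needs $\Omega(n^2)$ arithmetic steps on some graph with $2n$ inputs and size $O(n)$.*

*Proof.* We may take $n$ even. Use inputs $x_1,\dots,x_n,y_1,\dots,y_n$ and the graph $Z$ with
$$t_0=\sum_k\underline{\theta_k}\cdot y_k,\qquad t_\ell=z_{\ell-1}+x_\ell\cdot z_{\ell-1}.$$
Its unfolding denotes $\sum_\pi\langle y,\theta_\pi\rangle\prod_{\pi_\ell=1}x_\ell$. At $x=(1,\dots,1)$, the $x_\ell$-component of the Hessian applied to $(0,w)$ is $Y_\ell$. So the wrapped translation is a hard ladder. ∎

Both bounds are attained on these programs. For Corollary 6, represent each backpropagator by its vector of coefficients and apply the transformation of BMP. For Corollary 7, carry a full gradient vector at every node and do the same. Each costs $O(n^2)$ steps.

### 5.4 Differentiating at higher linear types

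Fix the number $n$ of inputs. We extend the transformation of BMP to a map $\mathbf D:\Lambda_\multimap\to\Lambda_\multimap$.

On types, put $\mathbf D\mathsf R=\mathsf R\times(\mathsf R\multimap\mathsf R^n)$, and let $\mathbf D$ commute with $\times$, $\to$ and $\multimap$. On terms, let it commute with every construct, including $+$ and $0$, except for
$$\mathbf D\underline r=\langle\underline r,0\rangle,\qquad\mathbf Df(\mathbf t)=\Bigl\langle f(\mathbf x),\ \lambda a.\sum_ix_i^*(\partial_if(\mathbf x)\cdot a)\Bigr\rangle[\langle x_i,x_i^*\rangle:=\mathbf Dt_i]_i.$$
For a product, the pair is written $\langle x\cdot y,\ \lambda a.\,x^*(y\cdot a)+y^*(x\cdot a)\rangle$.

**Lemma 8.** *The map $\mathbf D$ preserves typing and linearity. It sends moves to moves, and each non-arithmetic step to one such step.*

*Proof.* The only linear construct with which $\mathbf D$ does not commute is the product. The displayed pair is linear in $\{x,x^*\}$, because $x\cdot y$, $x^*(y\cdot a)$ and $y^*(x\cdot a)$ are. By symmetry it is also linear in $\{y,y^*\}$.

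The map $\mathbf D$ preserves values, places no translated subterm under a new abstraction, and commutes with every construct displayed in the non-arithmetic rules. It therefore sends each instance of such a rule, or of a move, to an instance of the same one. ∎

To read the gradient off as a tuple, we share the injections into $\mathsf R^n$. Define $J_k:\mathsf R^{n-k+1}\multimap\mathsf R^n$ and the input backpropagators by
$$J_1:=\lambda v.v,\quad J_{k+1}:=\lambda v.J_k\langle0,v\rangle,\quad x_k^*:=\lambda a.J_k\langle a,0\rangle\ \ (k<n),\quad x_n^*:=\lambda a.J_na.$$
Let $\mathrm{grad}(t)$ be
$$(z^*\,\underline1)\,[\langle z,z^*\rangle:=\mathbf Dt]\,[x_k:=\langle x_k,x_k^*\rangle]_k,$$
followed by these definitions. Definitions are not recursive, so $\mathrm{grad}(t)$ again has inputs $x_1,\dots,x_n$.

**Theorem 9 (Closure).** *Let $t:\mathsf R$ be a term of $\Lambda_\multimap$ with real inputs $x_1,\dots,x_n$, which reduces to a graph $G$ in $m$ non-arithmetic steps. Then $\mathrm{grad}(t)$ is a term of $\Lambda_\multimap$. It reduces in $O(m+|G|+n)$ non-arithmetic steps to a graph of size $O(|G|+n)$ that denotes $\nabla\llbracket t\rrbracket$.*

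*Proof.* After $O(|G|)$ naming steps, we may assume that $G$ is a list of definitions $z_k:=e_k$. Each $e_k$ is a constant, a variable, or one operation on variables. By Lemma 8, $\mathrm{grad}(t)$ reduces to $\mathrm{grad}(G)$ in $O(m+|G|)$ steps. The rest follows the first-order argument of BMP.

Process the definitions in order. In $O(1)$ steps each, the translation of $z_k:=f(z_{i_1},\dots)$ becomes $z_k:=\langle y_k,y_k^*\rangle$, with
$$y_k:=f(y_{i_1},\dots),\qquad y_k^*:=\lambda a.\sum_jy_{i_j}^*\bigl(\partial_jf(y_{i_1},\dots)\cdot a\bigr).$$
For a sum, use η-expansion and the rule for adding abstractions. For a constant, $y_k^*$ becomes $\lambda a.0$. Here the inputs count among the $y_i$.

Next, maintain a sum of calls $y_k^*a_k$, with distinct heads and named arguments, starting from the call on $\underline1$. Unfold the non-input call of largest index, factor its boundedly many new calls into the sum, and name the new arguments. This takes $O(1)$ steps per definition. It is the usual backward pass, so by the chain rule it ends with a sum of calls $x_k^*g_k$, where $g_k$ denotes $\partial_k\llbracket G\rrbracket$. Missing calls correspond to zero derivatives.

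Finally, go from $k=n$ down to $1$, using
$$J_k\langle g_k,0\rangle+J_k\langle0,v\rangle\to^*J_k\langle g_k,v\rangle.$$
This takes $O(1)$ steps for each $k$. Expand the remaining zeros and collect the unused abstractions. The result is the required graph, since $\llbracket G\rrbracket=\llbracket t\rrbracket$. ∎

The conclusion has the same form as the hypothesis, so the theorem can be iterated. Each further differentiation multiplies the cost by a constant.

## 6 An Example: Hessian–Vector Products

For a graph $G$ with $N$ inputs, consider
$$\mathrm{grad}\bigl(\langle w,\mathrm{grad}(G)\rangle\bigr),$$
where the angle brackets now denote the scalar product. This term consists of $\mathbf D\mathbf DG$ inside a wrapper whose seeds do not contain $w$. By two applications of Theorem 9, it computes a staged Hessian–vector product in $O(|G|+N)$ steps.

Put $\mathbb A=\mathsf R\times(\mathsf R\multimap\mathsf R^N)$. After the second transformation, the backpropagator of a node is a function $F:\mathbb A\multimap\mathbb A^N$. On the graph of Corollary 7, every level performs the reduction
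$$F\langle a,a^*\rangle+F\langle b,b^*\rangle\;\to^*\;F\langle a+b,\ a^*+b^*\rangle.$$
The first component merges the two calls of the first backward pass. The second merges the two backpropagators that are waiting for the answer of $F$, so that this answer is computed once and delivered to both.

This graph therefore takes $O(n)$ steps with one extra layer of linear functions. By Corollary 7, every compositional method restricted to linear negation takes $\Omega(n^2)$.

## 7 Conclusion and Perspectives

*On the hypotheses.* The lower bound concerns compositional transformations, which must also be correct on the unfolded program. The derivatives in question do have small circuits.

The condition on seeds is necessary for Corollary 7, as the first method of Sect. 2 shows. A wrapper that runs the program, inspects the result and feeds it into new inputs is outside the theorem. We also use that numerals are translated uniformly and cannot be tested, as in BMP.

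Two extensions are not covered by Lemma 2. One is the negation $\mathsf R\multimap\mathsf R$, whose results can be passed on as linear arguments. The other is the merging of separate but syntactically equal definitions. This is common subexpression elimination, and it corresponds to reading the duplication equivalence of BMP from right to left.

*On higher derivatives.* Gradients need only linear negation, and staged second derivatives need more. Each further application of $\mathbf D$ nests linear function types one level deeper. We do not know whether this hierarchy is strict beyond its first step, or whether a fixed depth suffices for derivatives of every order.
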